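\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\hL{\widehat{\mathcal{L}}}
\def\hG{\hat G}
\def\vol{\operatorname{vol}}
\def\eps{\varepsilon}

\title{Optimal Rates for Deep Generative Conditional Sampling\\ with Non-Invertible Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generative conditional distribution sampler (GCDS) of Zhou, Jiao, Liu and Huang trains a ReLU generator against a ReLU discriminator. It is known to be consistent, without a rate, when every candidate generator has a density ratio bounded away from zero and infinity. We prove a Hellinger oracle inequality that needs no condition on density ratios and has no discriminator approximation error. The noise has the dimension of the response, and the generators are bounded and Lipschitz in the noise. They may be non-invertible and may generate singular distributions. The discriminator is larger than the generator only by a factor polynomial in the depth and in logarithms. As a consequence, GCDS is consistent in total variation for every conditional density, and is minimax optimal up to logarithms over H\"older classes. We also treat norm-constrained generators with arbitrarily many coefficients. With high-dimensional predictors, we show that the minimax total variation rate for this class is $n^{-1/6}$ up to logarithms, and that GCDS attains it.
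\end{abstract}

\section{Introduction}

Many questions about a response $Y\in\R^q$ and a predictor $X\in\R^d$ can be answered once we are able to simulate $Y$ given $X=x$. A conditional generator is a function $G$ that does this: it turns a noise vector $\eta$ into a draw $G(\eta,x)$. If an estimated generator is accurate in total variation, then the probabilities it assigns to all events are accurate simultaneously.

Zhou, Jiao, Liu and Huang (2023) introduced the generative conditional distribution sampler (GCDS), which estimates $G$ by adversarial training with the variational form of the Kullback--Leibler (KL) divergence. Their Theorem 4.1 states that the total variation error tends to zero. It assumes a bounded continuous target generator. It also assumes that, for \emph{every} network $G$ in the class, the density ratio of $(X,G(\eta,X))$ to $(X,Y)$ is continuous and lies between two positive constants. An ordinary ReLU class contains the network $G\equiv0$, which generates no density at all. The second assumption therefore has to be read as a restriction of the class that depends on the unknown distribution. Those authors asked for a rate of convergence, and for conditions allowing more network coefficients than observations. In this paper we answer the first question, and answer the second for the generator, without their two assumptions.

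There is by now a large literature on error bounds for conditional generators. Most of it concerns metrics weaker than total variation: Wasserstein-type distances (Liu et al., 2021; Park et al., 2026), kernel discrepancies (Chatterjee et al., 2025) and the energy distance (Chai et al., 2026; Chen et al., 2026). Such bounds are compatible with a generated distribution that is singular with respect to the target. The same holds for the bounds of Jiao et al.\ (2023) for adversarial training with norm-constrained discriminators. Optimal total variation rates are available for conditional diffusion models (Tang et al., 2025), which are trained and sampled in a different way.

For adversarial training in strong metrics, the closest results rely on invertibility. Bai et al.\ (2019) proposed designing the discriminator so that it can evaluate the log-density of each generator, and carried this out for layerwise invertible networks; see also Liang (2021). Puchkin et al.\ (2024) obtained the Jensen--Shannon rate $(\log n/n)^{2\beta/(2\beta+q)}$ for unconditional densities of smoothness $\beta>2$. They restrict the generators to invertible maps with bounded second derivatives and uniformly nondegenerate Jacobians, and use a smoother activation than ReLU. Their general oracle inequality contains the worst discriminator approximation error over all generators. This term is the main obstacle for general networks, which may implement pseudorandom maps (Bai et al., 2019; Chen et al., 2022).

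We show that the obstacle disappears if the noise has dimension $q$ and the generator has a bounded Lipschitz constant in the noise. This has several consequences. First, GCDS satisfies a fast-rate Hellinger oracle inequality with no discriminator approximation error. Second, it is consistent for every distribution with a conditional density. Third, it attains the minimax rate up to logarithms for $\beta$-H\"older conditional densities, for every $\beta\ge1$. Finally, for norm-constrained generators of unlimited width it attains the total variation rate $n^{-1/6}$ up to logarithms, and we prove a matching lower bound. To our knowledge, neither the oracle inequality nor this minimax exponent was known before.

Section 2 defines the estimator. Section 3 states the results and outlines the argument. Section 4 discusses limitations. The supplementary material contains the proofs.

\section{Distribution matching estimation}

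\subsection{Generators and distances}

Let $P$ be the distribution of $(X,Y)\in\cX\times\R^q$, where $\cX\subseteq\R^d$. Let $\eta$ be uniform on $I=[0,1]^q$ and independent of $(X,Y)$. Write $P_G$ for the distribution of $(X,G(\eta,X))$. For finite measures let
\[
\|\mu-\nu\|_1=\int|d\mu-d\nu|,\quad H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2,\quad
\Delta(\mu,\nu)=\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu}.
\]
We have $H^2\le\Delta\le2H^2$ and $H^2\le\|\mu-\nu\|_1$. For probability measures, $\|\mu-\nu\|_1\le2H$. Since $P_G$ and $P$ share their $X$-marginal, each of the three displayed quantities for $(P_G,P)$ is the average over $X$ of the same quantity for the conditional distributions. We write $|\cdot|$ for the maximum norm, $B(y,r)$ for its closed balls, and $\|A\|$ for the induced matrix norm, the largest $\ell_1$ norm of a row.

\subsection{The estimator}

Let $\sigma(t)=\max(t,0)$. Let $\cN(L,W,S)$ be the set of ReLU networks with at most $L$ hidden layers, width at most $W$ and at most $S$ nonzero parameters. The parameters are not bounded. Fully connected classes correspond to taking $S$ to be the full parameter count. Fix $\Lambda\ge1$ and $b\ge1$.
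\begin{itemize}
\item The generator class $\cG$ consists of the $G\in\cN(L,W,S)$ such that
\[
|G(u,x)|\le\Lambda,\qquad |G(u,x)-G(u',x)|\le\Lambda|u-u'|\qquad(u,u'\in I,\ x\in\cX).
\]
\item The discriminator class $\cD$ consists of the $D\in\cN(\tilde L,\tilde W,\tilde S)$ with $|D|\le b$.
\end{itemize}
Given $n\ge3$ independent copies $(X_i,Y_i,\eta_i)$ of $(X,Y,\eta)$, the GCDS criterion is
\[
\hL(G,D)=\frac1n\sum_{i=1}^n\Big\{D(X_i,G(\eta_i,X_i))-e^{D(X_i,Y_i)}+1\Big\},\qquad \cL(G,D)=\E\hL(G,D).
\]
Apart from the constant $1$, this is the criterion of Zhou et al.\ (2023), with one noise draw per observation. The estimator is any measurable $\hG\in\cG$ such that
\begin{equation}\label{est}
\sup_{D\in\cD}\hL(\hG,D)\le\inf_{G\in\cG}\sup_{D\in\cD}\hL(G,D)+\frac1n .
\end{equation}

\section{Convergence rates of the conditional sampler}

We need one condition on the distribution.
\begin{itemize}
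\item[(A)] The distribution of $Y$ given $X=x$ has a Lebesgue density $p(y|x)$.
\end{itemize}
The distribution of $X$ is arbitrary. Define
\[
\tau_\Lambda=\E\int(p(y|X)-\Lambda)_+\,dy .
\]
This is zero if $p\le\Lambda$, and it always tends to zero as $\Lambda\to\infty$. We also need one condition on the networks. Let $\ell=L\log(S+1)+\log n$, and let $C_0=C_0(q,\Lambda)$ be a sufficiently large constant.
\begin{itemize}
\item[(N)] $\tilde L\ge C_0\ell^2$, \ $\tilde W\ge W+2d+C_0$ \ and \ $\tilde S\ge C_0\ell^2S$.
\end{itemize}
Put $V_n=\tilde S\{\tilde L\log\tilde S\log n+\log(d+1)\}$.

\begin{theorem}\label{main}
Under (A) and (N), there is a constant $C_b$ depending only on $b$ such that
\[
\frac14\E\|P_{\hG}-P\|_1^2\le\E H^2(P_{\hG},P)\le C_b\Big\{\inf_{G\in\cG}H^2(P_G,P)+\tau_\Lambda+\frac{V_n}{n}\Big\}.
\]
\end{theorem}

Suppose that $S\le n$, the depth is polylogarithmic in $n$, and the discriminator is the smallest one allowed by (N). Then the last term is $S/n$ up to logarithms, as in least squares regression over networks of size $S$.

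\begin{corollary}\label{univ}
Let $d,q,b$ be fixed. Suppose that $L,W,S,\Lambda\to\infty$, that (N) holds, and that $V_n/n\to0$. Then $\E\|P_{\hG}-P\|_1^2\to0$ for every $P$ satisfying (A).
\end{corollary}

The conditions hold if $L=W=S=\Lambda$ grows slowly enough and the discriminator is the smallest allowed. This choice does not depend on $P$.

For $\beta\ge1$ and $K>1$, let $\cP_{\beta,K}$ be the set of distributions on $[0,1]^d\times I$ with $p\ge1/K$ and $\|p\|_{C^\beta}\le K$. The norm controls the derivatives in $(x,y)$ up to order $m=\lceil\beta\rceil-1$ and the $(\beta-m)$-H\"older constants of those of order $m$.

\begin{corollary}\label{holder}
Let $r=d+q$. There are constants $C_1,C,c>0$ depending only on $(\beta,K,d,q,b)$ with the following property. Take $\Lambda=C_1$, $L=\lceil C_1\log^2n\rceil$, $W=S=\lceil C_1n^{r/(2\beta+r)}\log^2n\rceil$, and the smallest discriminator allowed by (N). Then
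\[
\sup_{P\in\cP_{\beta,K}}\E H^2(P_{\hG},P)\le Cn^{-2\beta/(2\beta+r)}\log^{16}n .
\]
Every estimator $\hat P$ satisfies $\sup_{P\in\cP_{\beta,K}}\E\|\hat P-P\|_1^2\ge cn^{-2\beta/(2\beta+r)}$.
\end{corollary}

The lower bound here is classical. We next remove all limits on the number of generator coefficients. Let $\cX=[0,1]^d$. Following the norm constraint used by Jiao et al.\ (2023), let $\cG_{L,\Lambda}$ be the set of networks of \emph{any} width of the form
\[
G(u,x)=A_L\sigma(A_{L-1}\cdots\sigma(A_0z)),\qquad z=(u,x,1),\qquad\prod_{l=0}^L\|A_l\|\le\Lambda .
\]
These networks are bounded by $\Lambda$ on $I\times\cX$ and are $\Lambda$-Lipschitz. Let $\cP^*_{L,\Lambda}$ be the set of distributions $P_G$ with $G\in\cG_{L,\Lambda}$, any distribution of $X$, and a conditional density bounded by $\Lambda$.

\begin{theorem}\label{over}
There are constants $C_1,C,c>0$ and $n_0$, depending only on $(q,L,\Lambda,b)$, such that the following hold for $n\ge n_0$.
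\begin{itemize}
\item[(i)] Use $\cG_{L,\Lambda}$ in place of $\cG$ in \eqref{est}. Take $\tilde L=\lceil C_1\log^2n\rceil$, $\tilde S=\lceil C_1n^{2/3}(\log n)^{3L+5}\rceil$ and $\tilde W=\infty$. Under (A),
\[
\E\|P_{\hG}-P\|_1^2\le C\Big\{\inf_{G\in\cG_{L,\Lambda}}H^2(P_G,P)+\tau_\Lambda+n^{-1/3}(\log n)^{3L+8}\log(nd)\Big\}.
\]
\item[(ii)] If $L\ge2$, $\Lambda\ge4$ and $d\ge\log_2n$, then every estimator $\hat P$ satisfies
\[
\sup_{P\in\cP^*_{L,\Lambda}}\E\|\hat P-P\|_1^2\ge c\,n^{-1/3}(\log n)^{-4/3}.
\]
\end{itemize}
\end{theorem}

The first two terms in (i) vanish on $\cP^*_{L,\Lambda}$. Thus, when $d$ lies between $\log_2n$ and a power of $n$, the minimax total variation rate is $n^{-1/6}$ up to logarithms. The exponent does not depend on $d$, $q$ or $L$.

We now outline the proof. The central step is the inequality
\begin{equation}\label{key}
\sup_{D\in\cD}\{\cL(G,D)-\gamma v(G,D)\}\ge\frac19H^2(P_G,P)-2H^2(P_{\bar G},P)-2\tau_\Lambda-\frac3n
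\end{equation}
for all $G,\bar G\in\cG$, where
\[
v(G,D)=\int D^2\,d(P_G+P),\qquad\gamma=e^{-b}/8 .
\]
The term $\gamma v$ absorbs the stochastic error. To prove \eqref{key}, we construct a discriminator that searches for the solutions $u$ of $G(u,x)=y$. It subdivides $I$ repeatedly and uses the Lipschitz bound to discard cubes. If at most a constant number $T$ of cubes survive at every level, it computes the generated density at $y$ from finite differences. Otherwise it stops and labels $y$ as generated. The search can stop only if the generator puts far too much mass in a ball around $y$. A covering argument then shows that the real observations mislabelled in this way have probability at most a small multiple of $H^2(P_G,P)$, plus $2\tau_\Lambda$. The same search applied to $\bar G$ gives a substitute for the unknown density.

Several ingredients are borrowed. The pruning rule is that of Lipschitz branch and bound (Shubert, 1972). Building tests from two candidates goes back to Yatracos (1985), and bounded transforms of likelihood ratios are the basis of $\rho$-estimation (Baraud et al., 2017). The stochastic error is treated by the offset method of Liang et al.\ (2015). For Theorem \ref{over} we sparsify wide networks by sampling, as in Barron and Klusowski (2018), using the multilevel scheme of Giles (2008).

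\section{Conclusion}

A ReLU discriminator of nearly the generator's size can control the Hellinger error of GCDS even when the generated distributions have no densities. This yields universal consistency and two minimax rates, one of them for generators of unlimited width.

Some questions remain. Zhou et al.\ (2023) allow any noise dimension and impose no Lipschitz constraint, whereas our argument needs both design choices. The constant $C_0$ grows exponentially with $q$. Our logarithmic factors are larger than those of Puchkin et al.\ (2024) for invertible generators. In Theorem \ref{over} the discriminator still has fewer than $n$ nonzero coefficients. Finally, the results concern near-solutions of the minimax problem, and do not show that gradient methods find them.

\appendix
\bigskip
\noindent{\Large\bf Supplementary material}

\section{Proofs and technical details}

Unless stated otherwise, $C$ denotes constants depending only on $q$ and $\Lambda$. We identify a density with the measure it defines. For $Z\subseteq\R^q$, let $Z^{+t}=\bigcup_{y\in Z}B(y,t)$. The published results we use are collected in Lemma \ref{facts} at the end.

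\subsection{Searching for preimages}

Set $R=5q\Lambda$ and $T=\lceil100\Lambda(8R)^q\rceil$. For an integer $J\ge1$ let $h=2^{-J}$ and $\rho=h^2\le h/2$. Let $g:I\to\R^q$ be $\Lambda$-Lipschitz and let $\mu$ be the distribution of $g(\eta)$. Suppose we are given values $a(c)$ with $|a(c)-g(c)|\le\rho$ at all grid points $c\in I\cap h\mathbb Z^q$.

For $0\le k\le J$, let $\cQ_k$ be the set of dyadic cubes $Q=c_Q+[0,2^{-k})^q$ in $I$. Call $Q\in\cQ_k$ \emph{live at} $y$ if $|a(c_Q)-y|\le R2^{-k}$. Define
\[
E=\{y:\text{for some }k\le J,\text{ more than }T\text{ cubes of }\cQ_k\text{ are live at }y\}.
\]
For $Q\in\cQ_J$, let $M_Q$ be the matrix with columns $\{a(c_Q+he_j)-a(c_Q)\}/h$, and let $g_Q(u)=a(c_Q)+M_Q(u-c_Q)$. Since $\|M_Q\|\le2q\Lambda$,
\begin{equation}\label{live}
Q\text{ is live at every point of }g_Q(Q)^{+2\rho}.
\end{equation}
Call $Q$ \emph{regular} if $M_Q$ is invertible and $\|M_Q^{-1}\|\le T$. Define
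\[
f(y)=\sum_{Q\in\cQ_J\text{ regular}}|\det M_Q|^{-1}\,1\{y\in g_Q(Q)\}.
\]
Finally, we measure how far $g$ is from being locally affine. Let $Q^*=B(c_Q,(T+1)h)$. If $Q^*\subseteq I$, let $\omega_Q$ be the minimum over matrices $M$ of the Lipschitz constant of $u\mapsto g(u)-Mu$ on $Q^*$. Otherwise let $\omega_Q=1$. Then $\omega_Q\le\Lambda$. Put $\Omega_h(g)=h^q\sum_{Q\in\cQ_J}\omega_Q$.

\begin{lemma}\label{search}
Let $\delta=C\{\Omega_h(g)+h\}$ with $C$ large enough.
\begin{itemize}
\item[(a)] Let $\nu$ be a probability density and $\tau=\int(\nu-\Lambda)_+$. Then $\nu(E)\le H^2(\mu,\nu)/49+2\tau$.
\item[(b)] On $\Gamma=(E^c)^{+2\rho}$ we have $f\le T^{q+1}$, and $\|\mu|_\Gamma-f1_\Gamma\|_1\le\delta$.
\item[(c)] For all $y$ outside a set of volume at most $Ch$, both $1_E$ and $f$ are constant on $B(y,2\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $y\in E$ choose a level $k$ with more than $T$ live cubes. The map $g$ sends each of them into $B_y=B(y,2R2^{-k})$. Hence
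\[
\mu(B_y)\ge T2^{-kq}=T(4R)^{-q}\vol(B_y).
\]
The balls have finitely many possible radii and lie in a bounded set. Select disjoint balls greedily, in decreasing order of radius, and let $U$ be their union. Every $B_y$ meets a selected ball of at least its own radius, so the doubled selected balls cover $E$. Therefore
\[
\Lambda\max\{\vol(E),\vol(U)\}\le\Lambda2^q\vol(U)\le\mu(U)/100 .
\]
Since $\nu(Z)\le\Lambda\vol(Z)+\tau$ for all $Z$, both $\nu(E)$ and $\nu(U)$ are at most $\mu(U)/100+\tau$. Write $H=H(\mu,\nu)$. The triangle inequality in $L^2$ gives
\[
\mu(U)\le2\nu(U)+2H^2\le\mu(U)/50+2\tau+2H^2 .
\]
Thus $\mu(U)/100\le(\tau+H^2)/49$, which proves (a).

(b) Let $y\in\Gamma$, and choose $y'\notin E$ within $2\rho$ of $y$. By \eqref{live}, each cube contributing to $f(y)$ is live at $y'$. There are at most $T$ such cubes, and each contributes at most $T^q$.

Let $\theta_Q=\omega_Q+h$, and call $Q$ \emph{good} if $\theta_Q\le1/(16qT)$. Let $Q$ be good and let $M$ attain $\omega_Q$. The columns of $M_Q-M$ have norm at most $\omega_Q+2h$. Consequently $g-g_Q$ is $4q\theta_Q$-Lipschitz on $Q^*$ and is bounded by $4q\theta_Qh$ on $Q$. We compare the contributions of each cube to $\mu$ and to $f$, in three cases.

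If $Q$ is not good, the two contributions differ by at most $2h^q\le C\theta_Qh^q$.

Suppose $Q$ is good and not regular. There is a $w$ with $|w|=1$ and $|M_Qw|\le1/T$. For $u\in Q$, the points $u_j=u+jhw$, $0\le j\le T$, lie in the interior of $Q^*$ and in distinct cubes $Q_j\in\cQ_J$. Moreover,
\[
|g(u_j)-g(u)|\le Th(1/T+4q\theta_Q)\le5h/4 .
\]
If $|y-g(u)|\le2\rho$, it follows that $|a(c_{Q_j})-y|\le3\rho+\Lambda h+5h/4\le Rh$ for every $j$. So $y\in E$. Hence $g(Q)$ misses $\Gamma$, and $Q$ contributes to neither measure on $\Gamma$.

Suppose $Q$ is good and regular. Put $t=4qT\theta_Q\le1/4$ and $\Phi=g_Q^{-1}\circ g$. On $Q$, the map $\Phi-\mathrm{id}$ is $t$-Lipschitz and bounded by $th$. So $\Phi$ is injective, and it sends Lebesgue measure on $Q$ to a density $\phi\le(1-t)^{-q}$. Only points within $th$ of $\partial Q$ can be sent outside $Q$. Since $\int\phi=h^q$,
\[
\|\phi-1_Q\|_1=2\int(\phi-1_Q)_+\le2\{(1-t)^{-q}-1+2qt\}h^q\le C\theta_Qh^q .
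\]
Pushing both measures forward by $g_Q$ bounds the difference of the two contributions by the same amount. Summing over $Q$ proves (b).

(c) The functions $1_E$ and $f$ are determined by membership in the balls $B(a(c_Q),R2^{-k})$ and in the sets $g_Q(Q)$ for regular $Q$. At level $k$ these are at most $2\cdot2^{kq}$ convex sets of diameter at most $2R2^{-k}$. The $2\rho$-neighbourhood of each boundary has volume at most $C\rho2^{-k(q-1)}$. The total volume is at most $C\rho\sum_{k\le J}2^k\le Ch$.
\end{proof}

\begin{lemma}\label{rough}
Let $g=G(\cdot,x)$ with $x\in\cX$. If $G\in\cG$, then $\Omega_h(g)\le C(S+1)^{qL}h$. If $G\in\cG_{L,\Lambda}$, then $\Omega_h(g)\le Ch$.
\end{lemma}

\begin{proof}
The cubes with $Q^*\not\subseteq I$ contribute at most $Ch$.

Let $G\in\cG$. Each layer has at most $S$ nonconstant units, and $S$ hyperplanes cut $\R^q$ into at most $(S+1)^q$ cells. By induction, the first $l$ layers are affine on each of at most $(S+1)^{ql}$ convex cells. In total this uses at most $\sum_{l<L}S(S+1)^{ql}\le(S+1)^{qL}$ hyperplanes. If $Q^*$ meets none of them, then $\omega_Q=0$. One hyperplane meets $Q^*$ for at most $Ch^{1-q}$ cubes. This proves the first bound.

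For the second, let $\cU_0$ be the set of linear combinations of the coordinates of $z=(u,x,1)$ whose coefficients have $\ell_1$ norm at most one. Let
\[
\cU_l=\Big\{\sum_j\alpha_j\sigma(\phi_j):\ \phi_j\in\cU_{l-1},\ \sum_j|\alpha_j|\le1\Big\},
\]
the sums being finite. By homogeneity of $\sigma$, we have $G\in\cG_{L,\Lambda}$ exactly when all its coordinates lie in $\Lambda\cU_L$. The familiar identity $\sigma(\phi-\phi')=\max(\phi,\phi')-\phi'$ shows by induction that each coordinate of $g$ is a difference of two convex $\Lambda$-Lipschitz functions on $\R^q$.

Let $\phi$ be one of these $2q$ functions. Put $t=2q(T+1)h$ and
\[
A_Q=\sum_{j=1}^q\{\phi(c_Q+te_j)+\phi(c_Q-te_j)-2\phi(c_Q)\}.
\]
Subtract from $\phi$ a supporting affine function at $c_Q$. The result is convex and nonnegative, and is at most $A_Q$ at the points $c_Q\pm te_j$. Their convex hull contains $B(c_Q,2(T+1)h)$, so the result is $(A_Q/h)$-Lipschitz on $Q^*$. Along a grid line in direction $e_j$, the sum of the $j$th second differences splits into at most $t/h$ telescoping sums, each at most $2\Lambda t$. There are $h^{1-q}$ such lines. Hence $\sum_QA_Q\le Ch^{2-q}$ and $h^q\sum_QA_Q/h\le Ch$. Summing over the $2q$ functions completes the proof.
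\end{proof}

\subsection{Carrying out the search with a ReLU network}

Let $F,\bar F\in\cN(L,W,S)$ have outputs in $\R^q$. For each $x$, obtain $a(c)$ by clipping $F(c,x)$ to $[-\Lambda,\Lambda]^q$ and rounding down to multiples of $\rho/2$. This defines $E$ and $f$, whose dependence on $x$ we suppress. Define $\bar E,\bar f$ from $\bar F$ in the same way. Put $s=\bar f1_{\bar E^c}$ and, with $0/0=0$,
\[
\psi(x,y)=\begin{cases}1,&y\in E,\\ \dfrac{f(y)-s(y)}{f(y)+s(y)},&y\notin E,\end{cases}
\qquad Z_x=\{y\notin E:f(y)<s(y)\}.
\]
Let $G,\bar G$ be generators from either class. Call $x$ \emph{accurate} if $|F(c,x)-G(c,x)|\le\rho/2$ and $|\bar F(c,x)-\bar G(c,x)|\le\rho/2$ at all grid points $c$. For such $x$, Lemma \ref{search} applies to $G(\cdot,x)$ and to $\bar G(\cdot,x)$.

\begin{lemma}\label{network}
There are functions $\tilde\psi(x,y)\in[-1,1]$ and $\chi(x,y)\in\{0,1\}$, determined by $F,\bar F$ and $J$, such that $|\tilde\psi-\psi|\le h$ and $\chi(x,\cdot)=1_{Z_x}$ at all accurate $x$. Both are pointwise limits of networks bounded by one in
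\[
\cN\big(CJ(L+J),\ W+2d+C,\ CJ(L+J)S\big).
\]
\end{lemma}

\begin{proof}
Consider programs with $C$ real registers and a fixed sequence of steps. A step is an affine operation, a gate $(t,w)\mapsto w1\{t>0\}$, or a call to $F(\cdot,x)$ or $\bar F(\cdot,x)$. Comparisons, Boolean operations and conditional assignments each take a bounded number of steps. The digits of a number with $O(J)$ binary digits can be read in $O(J)$ steps by comparing and subtracting. Hence the following take $O(J)$ steps each: the rounding that defines $a$; exact multiplication of a real number by a number with $O(J)$ digits; and long division to accuracy $h$ when the quotient lies in $[-1,1]$.

Let $x$ be accurate. If $Q'\in\cQ_k$ has parent $Q$, then $|a(c_Q)-a(c_{Q'})|\le\Lambda2^{-k}+2\rho\le R2^{-k}$. So the parent of a live cube is live. The program starts at level zero and stores the corners of the live cubes in $T$ slots, each with an occupancy flag. To pass to the next level it tests their at most $2^qT$ children. If more than $T$ are live, it records that $y\in E$. This decides membership in $E$ with $CJ$ calls and $CJ^2$ other steps.

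If $y\notin E$, then by \eqref{live} the final list contains every cube contributing to $f(y)$. For each listed cube the program computes $M_Q$, its determinant and its adjugate. After clearing denominators, it tests exactly whether $Q$ is regular and whether $M_Q^{-1}(y-a(c_Q))\in[0,h)^q$. It then forms a numerator and a denominator of $f(y)$. This needs a bounded number of multiplications, each having a factor with $O(J)$ digits. The program does the same for $\bar F$. One comparison gives $\chi$, and one long division gives $\tilde\psi$, which we clip to $[-1,1]$. We define both functions at all $(x,y)$ as the outputs of this program.

Now replace every gate by the ReLU network
\[
\min\{\sigma(w),M\sigma(t)\}-\min\{\sigma(-w),M\sigma(t)\}.
\]
For fixed $(t,w)$, this equals $w1\{t>0\}$ for all large $M$. By induction over the steps, at each fixed input the resulting network agrees exactly with the program for all large $M$. We clip its output to $[-1,1]$.

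Registers pass through layers by the identity $t=\sigma(t)-\sigma(-t)$. So do the coordinates of $x$ read by $F$ or $\bar F$, of which there are at most $\min(d,2S)$. The depth is at most $CJ(L+J)$ and the width at most $W+2d+C$. Each call uses at most $CS$ parameters, and each layer uses at most $CS$ further parameters.
\end{proof}

\subsection{The stochastic error}

\begin{lemma}\label{stat}
(a) For every measurable $G$ and every $D\in\cD$,
\[
\cL(G,D)+\gamma v(G,D)\le2H^2(P_G,P)/\gamma .
\]
(b) Let $\cG'$ be either the class $\cG$, under (N), or a single fixed generator. Assume $\tilde S\ge q+1$. Then
\[
\Xi=\sup_{G\in\cG',D\in\cD}\{|\hL(G,D)-\cL(G,D)|-\gamma v(G,D)\}
\quad\text{satisfies}\quad\E\Xi\le C_bV_n/n .
\]
\end{lemma}

\begin{proof}
(a) For $|t|\le b$ we have $e^t-1-t\ge4\gamma t^2$ and $|t+2\gamma t^2|\le2|t|$. Write $v=v(G,D)$ and $\Delta=\Delta(P_G,P)$. The Cauchy--Schwarz inequality gives
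\[
\cL+\gamma v\le\int(D+2\gamma D^2)\,d(P_G-P)-\gamma v\le2\sqrt{\Delta v}-\gamma v\le\Delta/\gamma .
\]

(b) Let $\phi=D(X,G(\eta,X))-e^{D(X,Y)}+1$, and let $\phi_i$ be its value at observation $i$. Then $|\phi|\le C_b$ and $\gamma v\ge\kappa\E\phi^2$, where $\kappa=\gamma e^{-2b}/2$.

Under (N), the map $(u,x)\mapsto D(x,G(u,x))$ is a feedforward ReLU network with $O(\tilde L)$ layers and $O(\tilde S)$ parameters, if connections may skip layers. After deleting unused units, there are at most $(\tilde S+d)^{O(\tilde S)}$ underlying graphs. Apply Lemma \ref{facts}(a) to each graph, and also to $\cD$. It follows that the vectors $(\phi_i)_{i\le n}$ have a $1/n$-net in the maximum norm of cardinality $N$, with $\log N\le C_bV_n$. For a single generator, the same bound follows by covering $\cD$ at the $2n$ real and generated points.

Write $\E_n$ for the sample mean and $\phi^\pm=\pm\phi+\kappa\phi^2/2$. We have
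\[
\pm(\E_n-\E)\phi-\kappa\E\phi^2=(\E_n-\E)\phi^\pm-\frac\kappa2(\E_n+\E)\phi^2 .
\]
Symmetrize with an independent sample and independent random signs $\epsilon_i$. The expected supremum of the right side is then at most
\[
\frac2n\,\E\sup_\phi\sum_i\Big(\epsilon_i\phi_i^\pm-\frac\kappa2\phi_i^2\Big).
\]
Since $|\phi^\pm|\le C_b|\phi|$, there is a $\lambda>0$ depending only on $b$ such that
\[
\E_\epsilon\exp\Big\{\lambda\sum_i\Big(\epsilon_i\phi^\pm_i-\frac\kappa2\phi_i^2\Big)\Big\}\le1
\]
for each $\phi$. The expected maximum of the sum over the net is therefore at most $\lambda^{-1}\log N$. Passing to the net changes the sum by at most $C_b$. The suprema for both signs are nonnegative because $0\in\cD$, so adding the two bounds proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
We first prove \eqref{key}. By Lemma \ref{rough}, we can choose $J\le C\ell$ so that $h\le\delta\le1/n$ for all $G\in\cG$ and all $x$. Apply Lemma \ref{network} with $F=G$ and $\bar F=\bar G$. Every $x$ is accurate. By (N), the function $D=\tilde\psi/4$ is a bounded pointwise limit of members of $\cD$. By dominated convergence, it suffices to bound $\cL-\gamma v$ at this function.

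Let $m=P_G+P$ and $\psi^*=d(P_G-P)/dm$. Using $e^D-1-D\le D^2$ and $\gamma\le1$, we get
\begin{align}
\cL(G,D)-\gamma v(G,D)&\ge\int(D\psi^*-2D^2)\,dm
=\frac18\Big\{\Delta(P_G,P)-\int(\tilde\psi-\psi^*)^2dm\Big\}\nonumber\\
&\ge\frac18\Big\{H^2(P_G,P)-\int(\psi-\psi^*)^2dm-\frac8n\Big\}.\label{gain}
\end{align}

For nonnegative numbers $t,w,t',w'$,
\begin{equation}\label{angle}
(t+w)\Big(\frac{t-w}{t+w}-\frac{t'-w'}{t'+w'}\Big)^2\le4(\sqrt t-\sqrt{t'})^2+4(\sqrt w-\sqrt{w'})^2 .
\end{equation}
This is immediate if either pair is zero. Otherwise let $\alpha,\alpha'$ be the polar angles of $(\sqrt t,\sqrt w)$ and $(\sqrt{t'},\sqrt{w'})$. The two ratios are $\cos2\alpha$ and $\cos2\alpha'$, which differ by at most $2|\sin(\alpha-\alpha')|$. The Euclidean distance between the two points is at least $\sqrt{t+w}\,|\sin(\alpha-\alpha')|$. This proves \eqref{angle}.

Fix $x$. Let $\mu,\bar\mu,\nu$ be the conditional distributions under $P_G,P_{\bar G},P$, and let $\tau=\int(\nu-\Lambda)_+$. On $E$ we have $(1-\psi^*)^2d(\mu+\nu)\le4\,d\nu$. On $E^c$, apply \eqref{angle} to the densities of $\mu,\nu,f,s$ with respect to $\mu+\vol$. Where the last two densities vanish, the resulting bound holds for any value $\psi\in[-1,1]$. Lemma \ref{search}(b) then gives
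\[
\int(\psi-\psi^*)^2d(\mu+\nu)\le4\nu(E)+\frac4n+4H^2(\nu,s).
\]
Splitting along $\bar E$ and using the same lemma,
\[
H^2(\nu,s)\le\nu(\bar E)+2H^2(\nu,\bar\mu)+\frac2n .
\]
Now apply Lemma \ref{search}(a) to $E$ and to $\bar E$:
\[
\int(\psi-\psi^*)^2d(\mu+\nu)\le\frac4{49}H^2(\mu,\nu)+9H^2(\bar\mu,\nu)+16\tau+\frac{12}n .
\]
Integrate over $x$ and substitute into \eqref{gain}. Since $45/392>1/9$, we obtain \eqref{key}.

Fix $\bar G\in\cG$. By \eqref{est} and the definition of $\Xi$,
\[
\sup_{D\in\cD}\{\cL(\hG,D)-\gamma v(\hG,D)\}\le\sup_{D\in\cD}\{\cL(\bar G,D)+\gamma v(\bar G,D)\}+2\Xi+\frac1n .
\]
Bound the left side by \eqref{key} and the expectation of the right side by Lemma \ref{stat}. Taking the infimum over $\bar G$ proves the theorem.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{univ}]
The constant $C_b$ does not depend on $\Lambda$, and $\tau_\Lambda\to0$. So it suffices to show that the approximation error tends to zero.

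Approximate $p$ in $L^1(P_X\otimes\vol)$ by a finite sum $\sum c_{ij}1_{A_i}(x)1_{B_j}(y)$, with $c_{ij}\ge0$, disjoint boxes $A_i$ and disjoint bounded boxes $B_j$. Normalize it in $y$, using the uniform density on $I$ where its integral is zero. This at most doubles the error. The resulting conditional density has a bounded generator $G$: find the box containing $x$, cut $I$ into slabs whose volumes are the probabilities of the $B_j$, and map each slab affinely onto its box.

This generator uses finitely many affine operations and gates. As in Lemma \ref{network}, there are bounded ReLU networks $G_M$ that agree with it at each input for all large $M$. Hence
\[
\|P_{G_M}-P_G\|_1\le2\Pr\{G_M(\eta,X)\ne G(\eta,X)\}\to0 .
\]
Each $G_M$ is Lipschitz, so it belongs to $\cG$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{holder}]
Constants here may depend on $\beta,K,d,q$. Let $N=\lceil n^{1/(2\beta+r)}\rceil$. For the upper bound we may assume that $N$ is large.

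\emph{A smooth generator.} Let $p_j$ be the density of $Y_j$ given $(Y_1,\dots,Y_{j-1},X)$. It is bounded below and has bounded $C^\beta$ norm. The associated distribution functions form a triangular $C^\beta$ bijection of $I$ (Rosenblatt, 1952), with diagonal derivatives $p_j$. Let $G^*(\cdot,x)$ be its inverse. Solving for one coordinate at a time shows that $G^*$ is Lipschitz in $(u,x)$. For $\beta>1$, the inverse function theorem then bounds its $C^\beta$ norm. Since $\beta\ge1$, the functions
\[
w_j=\partial G_j^*/\partial u_j=1/p_j(G_j^*\,|\,G_1^*,\dots,G_{j-1}^*,x)
\]
have bounded $C^\beta$ norm and are bounded below. They depend only on $(u_1,\dots,u_j,x)$, and $p(G^*(u,x)|x)=1/\prod_jw_j(u,x)$.

\emph{A polynomial generator.} Extend $w_j$ to a compactly supported $C^\beta$ function. By Lemma \ref{facts}(b), there is a polynomial $\tilde w_j$ in the same variables, of degree at most $N$, with $|\tilde w_j-w_j|\le CN^{-\beta}$ and bounded Lipschitz constant on the cube. For $\beta=1$, first mollify at scale $1/N$ and apply that lemma with $m=1$. Integrating in the $j$th variable, set
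\[
G^N_j=\int_0^{u_j}\tilde w_j+u_j\Big(1-\int_0^1\tilde w_j\Big).
\]
Then $G^N-G^*$ and $\partial G_j^N/\partial u_j-w_j$ are $O(N^{-\beta})$. The map $G^N(\cdot,x)$ is a triangular bijection of $I$, and both it and its inverse have bounded Lipschitz constants.

\emph{A ReLU generator.} We use Chebyshev emulation, as in Opschoor and Schwab (2024). Expand $G^N$ in tensor products of Chebyshev polynomials $\mathsf T_k$, rescaled to $[0,1]$. There are $O(N^r)$ terms, and the coefficients are bounded because $G^N$ is bounded. The identity $\mathsf T_{i+j}=2\mathsf T_i\mathsf T_j-\mathsf T_{|i-j|}$ computes all terms with $O(N^r)$ multiplications in $O(\log N)$ stages. Every intermediate function is bounded by one and is $O(N^2)$-Lipschitz.

Replace each multiplication by the network of Lemma \ref{facts}(c) with accuracy $\eps'$. As long as the uniform error $t_l$ at stage $l$ is at most one, it and the Lipschitz error $t_l'$ satisfy
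\[
t_{l+1}\le C(t_l+\eps'),\qquad t'_{l+1}\le C\{t_l'+N^2(t_l+\eps')\}.
\]
Both final errors are thus at most $N^C\eps'$. Taking $\eps'$ to be a large negative power of $N$ gives a network $\bar G$ such that $\bar G-G^N$ has uniform norm and Lipschitz constant at most $\eps=N^{-2\beta}$. Its depth is $O(\log^2N)$ and its size is $O(N^r\log^2N)$. So $\bar G\in\cG$ if $C_1$ is large.

\emph{The Hellinger error.} Fix $x$. The map $\bar g=\bar G(\cdot,x)$ is a small Lipschitz perturbation of a bi-Lipschitz map, so it is injective. Its Jacobian determinant is within $O(\eps)$ of that of $G^N(\cdot,x)$. Let $I'=\{u:G^N(u,x)\in[\eps,1-\eps]^q\}$. Then $\bar g(I')\subseteq I$, and both $I'$ and $\bar g(I')$ have volume $1-O(\eps)$. Hence the true and generated conditional distributions both give mass $O(\eps)$ to the complement of $\bar g(I')$. At almost every $y=\bar g(u)$ with $u\in I'$, the generated density is
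\[
1\Big/\prod_jw_j(u,x)+O(N^{-\beta})=p(y|x)+O(N^{-\beta}),
\]
because $p$ is Lipschitz. Since $p\ge1/K$, we get $H^2(P_{\bar G},P)\le CN^{-2\beta}$.

We have $\tau_\Lambda=0$, $\ell=O(\log^3n)$ and $V_n=O(N^r\log^{16}n)$. Theorem \ref{main} gives the upper bound.

\emph{The lower bound.} Let $X$ be uniform. Choose a nonzero smooth function $\phi$, supported in $(0,1)^r$, that integrates to zero in $y$ for each $x$. For small $c$, the conditional densities
\[
1+cN^{-\beta}\sum_{j\in\{0,\dots,N-1\}^r}\omega_j\,\phi(N(x,y)-j),\qquad\omega_j\in\{0,1\},
\]
define members of $\cP_{\beta,K}$. Changing one $\omega_j$ gives squared Hellinger distance at most $1/n$. The $L^1$ distance between two members is a constant times $N^{-\beta-r}$ times their Hamming distance. Apply Lemma \ref{facts}(d).
\end{proof}

\subsection{Proof of Theorem \ref{over}}

Constants may now depend on $L$ and $b$ as well. Let $J=\lceil(\log_2n)/6\rceil$, so that $h\asymp n^{-1/6}$ and $\rho\asymp n^{-1/3}$. By Lemma \ref{rough}, Lemma \ref{search} holds with $\delta=Ch$. The discriminator cannot call a generator of unlimited width, so it calls a sparse approximation.

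\begin{lemma}\label{sparse}
Let $S_n=\lceil Cn^{2/3}(\log n)^{3L+3}\rceil$. For large $n$, there is a finite set $\cF\subset\cN(L,\infty,S_n)$ with $\log\#\cF\le CS_n\log(nd)$ and the following property. For each $G\in\cG_{L,\Lambda}$ there is a random $F\in\cF$ such that
\[
\Pr\{|F(u,x)-G(u,x)|>\rho/2\}\le n^{-q-3}\quad\text{for every }(u,x)\in I\times\cX .
\]
\end{lemma}

\begin{proof}
Let $k_*=\lceil\log_2n\rceil$ and $m=(q+4)\log n$. For $\phi\in\cU_l$ we define random approximations $\phi^{(k)}$, $0\le k\le k_*$, recursively in $l$. Set $\phi^{(0)}=0$. If $\phi=\sum_j\alpha_j\sigma(\phi_j)$, set
\[
\phi^{(k)}=\sum_{i=1}^k4^{i-k}\sum_{t=1}^{4^{k-i}}\xi_{it}\big\{\sigma(\phi^{(i)}_{j_{it}})-\sigma(\phi^{(i-1)}_{j_{it}})\big\}.
\]
Here $(j_{it},\xi_{it})=(j,\operatorname{sign}\alpha_j)$ with probability $|\alpha_j|$, and $\xi_{it}=0$ with the remaining probability. All draws and all inner approximations are generated independently. For $l=0$, use the same formula with $\sigma$ replaced by the identity, with the coordinates of $z$ as the $\phi_j$, and with $\phi_j^{(i)}=\phi_j$ for $i\ge1$ and $\phi_j^{(0)}=0$.

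We claim that, at each fixed input,
\[
\|\phi^{(k)}-\phi\|_{L^m}\le\kappa_l2^{-k},\qquad\kappa_l=(C\sqrt{mk_*})^{l+1}.
\]
This holds for coordinates with $\kappa_{-1}=1$, and for $k=0$ because $|\phi|\le1$. In the induction step, the mean of $\phi^{(k)}$ telescopes to $\sum_j\alpha_j\E\sigma(\phi_j^{(k)})$. So the bias is at most $\kappa_{l-1}2^{-k}$. Each signed difference at level $i$ has $L^m$ norm at most $6\kappa_{l-1}2^{-i}$ after centering. By Lemma \ref{facts}(e), the centered sum has $L^m$ norm at most
\[
C\sqrt m\,\kappa_{l-1}\Big(\sum_{i=1}^k4^{i-k}4^{-i}\Big)^{1/2}\le C\sqrt{mk_*}\,\kappa_{l-1}2^{-k}.
\]
This proves the claim.

The approximation is a tree network. Its largest possible number of edges satisfies
\[
s_l(k)\le\sum_{i=1}^k4^{k-i}\{s_{l-1}(i)+s_{l-1}(i-1)+2\},\qquad s_{-1}=0 .
\]
By induction, $s_l(k)\le(4k_*)^{l+1}4^k$. Take the least $k$ with $e\Lambda\kappa_L2^{-k}\le\rho/2$. Then $4^k\le Cn^{2/3}(\log n)^{2L+2}$, and $k\le k_*$ for large $n$. Apply the construction to each coordinate of $G/\Lambda$ and multiply by $\Lambda$. Markov's inequality bounds the failure probability by $qe^{-m}\le n^{-q-3}$.

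Let $\cF$ be the set of all possible outcomes as $G$ varies. Each is described by $q$ trees with at most $S_n$ edges in total, edge labels in $\{0,\pm4^{-j}:0\le j\le k_*\}$, and leaves labelled by zero or by a coordinate of $z$. This gives the bound on $\#\cF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{over}(i)]
Given $G\in\cG_{L,\Lambda}$ and any realization of the data, there is an $F\in\cF$ such that $|F-G|\le\rho/2$ holds
\begin{itemize}
\item[(1)] at $(c,x)$ for all grid points $c$, except on a set of $x$ of probability at most $1/n$;
\item[(2)] at a fresh $(\eta,X)$, except with probability at most $1/n$;
\item[(3)] at every $(\eta_i,X_i)$.
\end{itemize}
Indeed, the grid has at most $n^q$ points. By Markov's inequality and union bounds, the random $F$ of Lemma \ref{sparse} violates one of (1)--(3) with probability at most $n^{-2}+2n^{-q-2}<1$.

Fix $\bar G\in\cG_{L,\Lambda}$, and fix a nonrandom $\bar F$ satisfying (1) for $\bar G$. For each $F\in\cF$ let $Z_F=\{\chi=1\}$, with $\chi$ from Lemma \ref{network}. Enlargements of $Z_F$ are taken in the variable $y$ only. Let $\hat P$ and $\hat P_F$ be the empirical distributions of the $(X_i,Y_i)$ and of the $(X_i,F(\eta_i,X_i))$. Put
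\[
\zeta=\max_{F\in\cF}\big\{|(\hat P-P)(Z_F)|+|(\hat P_F-P_F)(Z_F^{+\rho})|\big\}.
\]
The sets are nonrandom, so Hoeffding's inequality gives $\E\zeta^2\le CS_n\log(nd)/n$.

Now choose $F$ satisfying (1)--(3) for $G=\hG$. Let $x$ be accurate, and define $\mu,\bar\mu,\nu,\tau$ as in the proof of Theorem \ref{main}. On $E^c$, the signed measures $\nu-\mu$ and $s-f$ differ in norm by at most
\[
\|\nu-s\|_1+\delta\le\nu(\bar E)+\|\nu-\bar\mu\|_1+2\delta\le C\alpha_x,
\qquad\alpha_x=\|\nu-\bar\mu\|_1+\tau+h .
\]
The set $Z_x$ is the subset of $E^c$ on which $s-f$ is positive. Hence
\[
\tfrac12\|\nu-\mu\|_1=\int(d\nu-d\mu)_+\le\nu(E)+\nu(Z_x)-\mu(Z_x)+C\alpha_x .
\]
By Lemma \ref{search}(a), $\nu(E)\le\|\nu-\mu\|_1/49+2\tau$. By part (c), applied to both generators, $Z_x^{+2\rho}\setminus Z_x$ has volume at most $Ch$. This set lies in $\Gamma$, so by part (b) its $\mu$-measure is at most $Ch$. Thus
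\[
\tfrac14\|\nu-\mu\|_1\le\nu(Z_x)-\mu(Z_x^{+2\rho})+C\alpha_x .
\]
The inaccurate $x$ have probability at most $2/n$. Integrating over $x$ gives
\begin{equation}\label{margin}
\tfrac14\|P-P_{\hG}\|_1\le P(Z_F)-P_{\hG}(Z_F^{+2\rho})+C\{\|P-P_{\bar G}\|_1+\tau_\Lambda+h\}.
\end{equation}

Let $\hat P_{\hG}$ be the empirical distribution of the generated sample. By (3) and then (2),
\[
\hat P_{\hG}(Z_F)\le\hat P_F(Z_F^{+\rho}),\qquad P_F(Z_F^{+\rho})\le P_{\hG}(Z_F^{+2\rho})+1/n .
\]
With $t=\{\hat P(Z_F)-\hat P_{\hG}(Z_F)\}_+\in[0,1]$, it follows that
\begin{equation}\label{emp}
P(Z_F)-P_{\hG}(Z_F^{+2\rho})\le t+\zeta+1/n .
\end{equation}
If $C_1$ is large, Lemma \ref{network} shows that $-t\chi$ is a pointwise limit of members of $\cD$. Since $1-e^{-t}\ge t-t^2/2$, we have $\hL(\hG,-t\chi)\ge t^2/2$. By \eqref{est} and Lemma \ref{stat} for the single generator $\bar G$,
\[
\tfrac12\E t^2\le\E\sup_{D\in\cD}\hL(\bar G,D)+\frac1n\le C\Big\{H^2(P_{\bar G},P)+\frac{V_n}n\Big\}.
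\]
Here $V_n\le Cn^{2/3}(\log n)^{3L+8}\log(nd)$. Substitute \eqref{emp} into \eqref{margin}, square, and take expectations. Use $\tau_\Lambda\le1$ and take the infimum over $\bar G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{over}(ii)]
Set
\[
M=\lceil(n\log^4n)^{1/6}\rceil,\qquad\eps=\frac1{8M},\qquad k=\lceil\log_2(n\eps^2)\rceil,\qquad N=2^k .
\]
For large $n$ we have $1\le k\le\log_2n\le d$ and $n\eps^2\le N\le2n\eps^2$. Let $X$ be uniform on $\{0,1\}^k\times\{0\}^{d-k}$.

Consider the sawtooth
\[
w(u_1)=\eps\sigma(u_1)+2\eps\sum_{j=1}^{2M-1}(-1)^j\sigma\Big(u_1-\frac j{2M}\Big).
\]
It belongs to $\cU_1$ because $8M\eps=1$. On $[0,1]$ it has slopes $\pm\eps$, takes values in $[0,4\eps^2]$, and vanishes at both ends.

For integers $0\le t\le k$,
\[
(-1)^t=1-2\sigma(t)+4\sum_{j=1}^{k-1}(-1)^{j+1}\sigma(t-j).
\]
Taking $t$ to be a sum of coordinates shows that every parity function on $\{0,1\}^k$ is the restriction of a member of $9k^2\cU_1$. Let $\omega:\{0,1\}^k\to\{0,1\}$ be arbitrary. By Parseval's identity and the Cauchy--Schwarz inequality, the coefficients of $4\eps^2\omega$ in the parity basis have $\ell_1$ norm at most $4\eps^2\sqrt N$. Our choice of $M$ gives
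\[
36k^2\eps^2\sqrt N\le36k^2\sqrt{2n}\,\eps^3\le1 .
\]
So $4\eps^2\omega$ is the restriction of some $\phi_\omega\in\cU_1$.

Let $G_\omega$ leave $u_2,\dots,u_q$ unchanged, and let its first coordinate be
\[
u_1+\min\{w(u_1),\phi_\omega(x)\}=\sigma(\sigma(u_1))+\sigma(w(u_1))-\sigma(w(u_1)-\phi_\omega(x)).
\]
The right side belongs to $4\cU_2$. All coordinates are nonnegative on the support of $(\eta,X)$, so adding further ReLU layers does not change the distribution. We may therefore take $G_\omega\in\cG_{L,\Lambda}$.

If $\omega(x)=0$, the conditional distribution is uniform on $I$. If $\omega(x)=1$, its first coordinate is generated by the bijection $u_1\mapsto u_1+w(u_1)$. Its density is then at most $1/(1-\eps)\le2$. By a change of variables, its $L^1$ distance from the uniform density is $\int_0^1|w'|=\eps$, and the squared Hellinger distance is $\int_0^1(\sqrt{1+w'}-1)^2\le\eps^2$.

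Thus $P_{G_\omega}\in\cP^*_{L,\Lambda}$. Changing one value of $\omega$ gives squared Hellinger distance at most $\eps^2/N\le1/n$. The $L^1$ distance between two members is $\eps/N$ times their Hamming distance. Lemma \ref{facts}(d) gives the lower bound $c\eps^2$.
\end{proof}

\subsection{Published results used above}

\begin{lemma}\label{facts}
\begin{itemize}
\item[(a)] (Bartlett et al., 2019; Anthony and Bartlett, 1999, Theorem 12.2.) ReLU networks on a fixed acyclic graph with $L$ layers and $S\ge2$ parameters have pseudo-dimension $O(LS\log S)$. A class of $[-b,b]$-valued functions with pseudo-dimension $V$ has, on any $n$ points and for $0<\eps\le1$, a uniform $\eps$-net of log-cardinality $O(V\log(2bn/\eps))$.
\item[(b)] (Bagby et al., 2002.) Let $w\in C^m(\R^r)$ be supported in a fixed cube, and let $\varpi$ be a modulus of continuity of its derivatives of order $m$. For $N\ge m$ there is a polynomial $\tilde w$ of degree at most $N$ with $|\partial^\alpha(w-\tilde w)|\le CN^{j-m}\varpi(1/N)$ on that cube, for all derivatives $\partial^\alpha$ of order $j\le m$. The constant depends only on $m$, $r$ and the cube.
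\item[(c)] (Yarotsky, 2017; Schwab and Zech, 2019, Proposition 3.1.) For $0<\eps<1/2$ there is a ReLU network of depth and size $O(\log(1/\eps))$ whose difference from $(s,t)\mapsto st$ has uniform norm and Lipschitz constant at most $\eps$ on $[-2,2]^2$.
\item[(d)] (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Let $P_\omega$, $\omega\in\{0,1\}^N$, satisfy $\|P_\omega-P_{\omega'}\|_1\ge(\eps/N)\sum_j|\omega_j-\omega_j'|$. Suppose $H^2(P_\omega,P_{\omega'})\le1/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator based on $n$ observations, possibly randomized, has $\max_\omega\E\|\hat P-P_\omega\|_1^2\ge c\eps^2$ for an absolute $c>0$.
\item[(e)] (Marcinkiewicz--Zygmund inequality.) For independent centered $\xi_i$ and $m\ge2$, we have $\|\sum_i\xi_i\|_{L^m}\le C\sqrt m\,(\sum_i\|\xi_i\|_{L^m}^2)^{1/2}$ for an absolute $C$.
\end{itemize}
\end{lemma}

\section*{References}
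{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anthony, M. and Bartlett, P. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.
\item Bagby, T., Bos, L. and Levenberg, N. (2002). Multivariate simultaneous approximation. \emph{Constr. Approx.} 18.
\item Bai, Y., Ma, T. and Risteski, A. (2019). Approximability of discriminators implies diversity in GANs. \emph{ICLR}.
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.
\item Barron, A. and Klusowski, J. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
\item Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20.
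\item Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
\item Chatterjee, A., Choudhury, S. and Hore, R. (2025). One-shot conditional sampling: MMD meets nearest neighbors. arXiv:2509.25507.
\item Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.
\item Chen, S., Li, J., Li, Y. and Meka, R. (2022). Minimax optimality (probably) doesn't imply distribution learning for GANs. \emph{ICLR}.
\item Giles, M. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\item Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.} 65.
\item Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{JMLR} 22.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
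\item Liu, S., Zhou, X., Jiao, Y. and Huang, J. (2021). Wasserstein generative learning of conditional distribution. arXiv:2112.10039.
\item Opschoor, J. and Schwab, C. (2024). Deep ReLU networks and high-order finite element methods II: Chebyshev emulation. \emph{Comput. Math. Appl.} 169.
\item Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
\item Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E. and Naumov, A. (2024). Rates of convergence for density estimation with generative adversarial networks. \emph{JMLR} 25. arXiv:2102.00199.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23.
\item Schwab, C. and Zech, J. (2019). Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.} 17.
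\item Shubert, B. (1972). A sequential method seeking the global maximum of a function. \emph{SIAM J. Numer. Anal.} 9.
\item Tang, R., Lin, L. and Yang, Y. (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. \emph{ICLR}.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.
\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\item Zhou, X., Jiao, Y., Liu, J. and Huang, J. (2023). A deep generative approach to conditional sampling. \emph{J. Amer. Statist. Assoc.} 118, 1837--1848. arXiv:2110.10277.
\end{list}}

\end{document}
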